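# The Price of Separating Data Modeling from Dynamic Optimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A common way to spend a per-period resource on a population is to let a model score each individual and let an optimizer serve the highest scores. Abe et al. argued that, when decisions are sequential, the model should itself take the resource bounds into account. They asked when doing so gives a significant advantage. We answer this question in the worst case.

Let individuals arrive at a steady rate, follow arbitrary Markov decision processes with nonnegative rewards, and stay for at most $H$ periods. For one resource, we construct a scoring rule that knows neither the budget nor the population. It earns a fraction $(1-o(1))\ln\ln H/\ln H$ of the optimum for every population and every budget of at least $12\ln H$. This is best possible, including the leading constant. In the language of restless bandits, the rule is an index policy whose guarantee holds in the finite stochastic system, with no indexability or attractor assumption.

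With two resources, no scoring rule has any guarantee, even for $H=2$. The fixed points of constrained reinforcement learning have worst-case loss exactly $H$ for any number of resources.

## 1. INTRODUCTION

Many decision systems are built in two stages. A data model rates the actions available for each individual, and an optimizer selects the best-rated actions that the resources allow. One model can then serve every budget and every mix of individuals. For a single decision, nothing is lost by this division.

Abe, Melville, Reddy, Pendus and Jensen [1] pointed out that sequences of decisions are different. In their marketing example, granting a loyalty status is cheap today but creates a demand for service later, so a model that ignores the budget grants it too often. They proposed constrained reinforcement learning, which solves the allocation problem inside every Bellman update. Their first open problem is to characterize when this significantly outperforms the alternatives.

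That example defeats one particular model. We ask about the best possible model. How much reward must be given up if the scores are fixed before the budget and the population are known? We call the worst-case ratio the *price of decoupling*.

There are three obstacles to a good rule. First, an individual must choose between cheap and expensive courses of action without knowing how scarce the resource is. Second, the optimizer may start more courses of action than it can finish. Third, a briefly idle resource may go to an individual who thereby forfeits a better opportunity. We show that all three together cost less than a logarithmic factor. The worst-case ratios of the optimum to the reward earned are as follows.

| Method | One resource | Two or more |
|---|---|---|
| Unconstrained reinforcement learning, then optimization | unbounded | unbounded |
| Best table of scores indexed by state | at least $(1-o(1))H$ | unbounded |
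| Best scoring rule | $(1+o(1))\ln H/\ln\ln H$ | unbounded |
| Constrained reinforcement learning, at a fixed point | $H$ | $H$ |

The closest earlier work is on restless bandits. Whittle's index [14] is a score computed from one individual's model alone. It is defined only for indexable models. Weber and Weiss [13] proved its asymptotic optimality under a further global attractor condition, and Ghosh et al. [6] show that indexability does not ensure good performance. Verloop [12] treats non-indexable models and populations with arrivals, and Hong et al. [9] remove the attractor condition. Their policies come from a linear program that contains the budget. Guha et al. [8] obtain constant factors for structured classes of models, and Goel et al. [7] give horizon-oblivious guarantees for bandits that rest when not played. We know of no earlier guarantee for general restless models with scores that ignore the budget.

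Our construction borrows three ideas. Hedging over geometric scales is the classify-and-randomly-select method of Awerbuch et al. [3]. Persistent priorities are used to protect unfinished work in [5, 9]. The stopping rule is Snell's [11]. The new ingredient is a random scale with gaps. With sufficient probability, it makes each of an individual's requests either almost sure to be granted or too small to matter, whatever the rest of the system does.

Section 2 sets up the model. Section 3 determines the price of decoupling, and Section 4 shows how to compute the rule. Section 5 proves the other entries of the table, and Section 6 lists open problems.

## 2. PRELIMINARIES: POPULATIONS AND SCORING RULES

An individual follows a Markov decision process (MDP) with finite state set $S$, finite action set $A$, rewards $r(s,a)\ge0$ and transition probabilities $P(s'|s,a)$. These may sum to less than one, the remainder being the probability of leaving. We write $P_af(s)=\sum_{s'}P(s'|s,a)f(s')$. The MDP has *horizon* $H$ if no individual can stay for more than $H$ periods. Different kinds of individuals are represented by a disjoint union of MDPs.

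Action $0$ is inaction. There is at least one other action, and every other action is *costly*: it uses one unit of the resource.

In each period, independent Poisson numbers of newcomers enter the states $s$, with means $\nu(s)$. A controller may give costly actions to at most $B$ individuals per period, where $B$ is a positive integer. Transitions are independent given the actions. The *reward rate* is the lower limit of the expected average reward per period. Let $\mathrm{OPT}(\nu,B)$ be its supremum over all nonanticipating controllers.

Let $E_\nu$ denote expectation for a single individual, summed over entry states with weights $\nu(s)$. Whittle's relaxation is

$$\mathrm{LP}(\nu,B)=\max\{E_\nu[\text{total reward}] : E_\nu[\text{number of costly actions}]\le B\}.$$

The maximum is over policies for one individual. It is a linear program in the expected state-action counts, and a randomized Markov policy attains it [2].

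We use two standard facts about Poisson processes with independent marks [10]. The number of individuals whose arrival time and mark have a given property is Poisson. Seen from any one individual, the others form an independent copy of the whole process (the Mecke equation).

**LEMMA 2.1.** *We have $\mathrm{OPT}(\nu,B)\le\mathrm{LP}(\nu,B)$, and $\mathrm{OPT}(N\nu,NB)/N\to\mathrm{LP}(\nu,B)$ as $N\to\infty$.*

PROOF. Under any controller, take the expected state-action counts of those who arrive in the first $n$ periods, and divide by $n$. They satisfy the flow equations of the linear program, with cost at most $B(1+H/n)$. Letting $n\to\infty$ gives the inequality.

For the limit, let each individual follow an optimal policy with probability $1-\epsilon$ and stay idle otherwise. If nobody is refused, the demand in a period is Poisson with mean at most $(1-\epsilon)NB$. The event that this demand from the others reaches $NB$ during a given individual's stay is independent of her own trajectory, and its probability tends to zero. Now let $\epsilon\to0$. □

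**Definition 1.** *A scoring rule determines, for each individual in each period, either no request or a request for one costly action with a positive score. It may use the MDP, her own history and her own random numbers. It may not use $B$, $\nu$, calendar time or the other individuals. The optimizer grants the $B$ requests with the highest scores, or all requests if there are fewer, with ties broken arbitrarily.*

With one resource and unit costs, this is what the allocation program of [1] does with a model's action values. We write $\mathrm{ALG}(\nu,B)$ for the resulting reward rate, and define

$$\mathrm{PoD}(H)=\sup_{\text{MDPs of horizon }H}\ \inf_{\text{scoring rules}}\ \sup_{\nu,\ B\ge12\ln H}\ \frac{\mathrm{OPT}(\nu,B)}{\mathrm{ALG}(\nu,B)},$$

with $0/0=1$.

## 3. THE PRICE OF DECOUPLING

**THEOREM 3.1.** *As $H\to\infty$,*

$$\mathrm{PoD}(H)=(1+o(1))\frac{\ln H}{\ln\ln H}.$$

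*More precisely, every MDP of horizon $H$ has a scoring rule such that*

$$\mathrm{ALG}(\nu,B)\ge(1-o(1))\frac{\ln\ln H}{\ln H}\,\mathrm{LP}(\nu,B)\qquad\text{for all }\nu\text{ and all }B\ge12\ln H.$$

*The $o(1)$ term depends only on $H$.*

The upper bound occupies Sections 3.1–3.3, and the lower bound is in Section 3.4. Throughout, $H$ exceeds a sufficiently large absolute constant, and

$$T=\ln H,\qquad \delta=\frac1{\ln T},\qquad L=\frac{T}{(\ln T)^2},\qquad W=HT^{1+4\ln T},\qquad \Gamma=WT^2.$$

Put $p=(1-2\delta)\ln L/\ln\Gamma$. Since $\ln\Gamma=T+O((\ln T)^2)$, we have

$$p=(1-o(1))\frac{\ln T}{T},\qquad pL\le\frac1{\ln T},\qquad p\le\delta.\tag{1}$$

### 3.1 A Random Scale

A *scale* is a function $\sigma:(0,\infty)\to[0,\infty)$ that converts an expected reward into a score. We need two notions.

- The scale *admits* a pair $(c,\rho)$ of cost and reward if $\rho>0$ and $0<\sigma(\rho)\le\rho/c$.
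- The scale is *clean at* $\theta>0$ if $0<\sigma(\rho)<\theta$ implies $\rho\le\theta/T$.

Thus a clean scale gives positive scores below $\theta$ only to negligible rewards.

Draw $\xi$ uniformly from $[0,1)$, and call the numbers $\Gamma^{j+\xi}$, $j\in\mathbb Z$, *grid points*. Let $g(\rho)$ be the largest grid point not exceeding $\rho$. Independently, choose one of three types.

- **Type 0,** with probability $\delta$. Set $\sigma\equiv0$.
- **Type 1,** with probability $1-2\delta$. Set $\sigma(\rho)=g(\rho)$ if $\rho\le Wg(\rho)$, and $\sigma(\rho)=0$ otherwise.
- **Type 2,** with probability $\delta$. Keep each grid point independently with probability $1/2$. Set $\sigma(\rho)=g(\rho)/(HT)$ if $g(\rho)$ is kept, and $\sigma(\rho)=0$ otherwise.

**LEMMA 3.1.** *Fix $\theta>0$.*

1. *Distinct positive values of $\sigma$ differ by a factor of at least $2$. Almost surely, $\theta$ is not a value of $\sigma$.*
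2. *If $\sigma$ is not clean at $\theta$, then either it takes no value in $[\theta,T\theta]$, or $\sigma(\rho)\le\rho/(HT)$ for all $\rho$.*
3. *If $1\le c\le H$ and $\rho\ge L\theta c$, then with probability at least $p$ the scale is clean at $\theta$ and admits $(c,\rho)$.*

PROOF. Part 1 is immediate from the construction.

For part 2, a type 0 scale is clean, and a type 2 scale satisfies the second alternative. Suppose a type 1 scale has a grid point $z\in[\theta,T\theta]$. If $0<\sigma(\rho')<\theta$, then $g(\rho')\le z/\Gamma$, so

$$\rho'\le Wz/\Gamma\le\theta/T.$$

The scale is therefore clean. A type 1 scale that is not clean has no such grid point, and so satisfies the first alternative.

For part 3, note that an interval $[x,y]$ with $y/x\le\Gamma$ contains a grid point with probability $\ln(y/x)/\ln\Gamma$.

Suppose first that $\rho\le W\theta$. With probability $p$, the scale has type 1 and there is a grid point $z\in[\theta,L\theta]$. It is then clean, as just shown. Also $z\le\rho/c\le\rho\le Wz$, so $\sigma(\rho)=z$ and the pair is admitted.

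Suppose next that $\rho>W\theta$. Consider the event that the scale has type 2, there is a grid point $z\in[HT\theta,W\theta]$, the point $g(\rho)$ is kept, and the point $z/\Gamma$ is not. These two points are distinct, since $g(\rho)\ge z$. The event has probability

$$\delta\cdot\frac{4(\ln T)^2}{\ln\Gamma}\cdot\frac14=\frac{\ln T}{\ln\Gamma}\ge p.$$

On this event, $0<\sigma(\rho)\le\rho/H$, so the pair is admitted. If $0<\sigma(\rho')<\theta$, then $g(\rho')$ is a kept point below $z$. Hence $g(\rho')\le z/\Gamma^2$ and $\rho'<z/\Gamma\le\theta/T^2$. So the scale is clean. □

### 3.2 The Scoring Rule

A *plan* at state $s$ is a possibly randomized policy for one individual, started at $s$, whose first action is costly. It has an expected reward $\rho$ and an expected number $c\in[1,H]$ of costly actions.

The *menu* at $s$ contains, for each $i=0,\dots,\lceil\log_2H\rceil$, one plan of largest reward among those of cost at most $2^i$. Every plan at $s$ is therefore matched by a menu plan with at least its reward and at most twice its cost.

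On arrival, each individual draws her own scale $\sigma$. At each state $s$ she selects a menu plan of largest reward among those that $\sigma$ admits. Let $G(s)$ be its reward, with $G(s)=0$ if none is admitted. Define by backward induction

$$U(s)=\max\{G(s),\,P_0U(s)\},\qquad S^+=\{s:G(s)=U(s)>0\}.\tag{2}$$

She then behaves as follows.

1. Until she is enrolled, she makes a request exactly when her state $s$ is in $S^+$ and $\sigma(G(s))$ exceeds all her earlier scores. She requests the first action of the selected plan, with score $\sigma(G(s))$. We call such a request a *proposal*.
2. If a proposal is granted, she is enrolled. She follows that plan and requests each of its costly actions with the same score.
3. If she is refused after enrollment, she makes no further request.

For the analysis, we sample a *script* for each individual in advance. It consists of her scale, the path $X_1,X_2,\dots$ she would follow under inaction, and an independent run of the selected plan from each $X_t\in S^+$. She follows the path until a proposal is granted, and then follows the corresponding run until she is refused. Decisions depend only on the past, so this reproduces the law of the system.

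The proposals she would make if all were refused depend only on her script. Given $\sigma$, they occur at stopping times of the path. Every function of the state is taken to be zero at a stopping time that never occurs.

Fix $\theta>0$. It is used only in the analysis. Call a scripted proposal, and its run, *high* if its score is at least $\theta$, and *low* otherwise. Let $\tau$ be the time of the first high proposal. This is simply the first time at which $X_t\in S^+$ and $\sigma(G(X_t))\ge\theta$. Define:

- $Y$, the reward of the run started at $\tau$, or zero if there is none;
- $Z$, the total number of costly actions in all high runs;
- $J(s)=E_s[G(X_\tau)]=E_s[Y]$, where $E_s$ conditions on $\sigma$ and on $X_1=s$.

**LEMMA 3.2.** *For every scale drawn as above, the following hold.*

1. *$J\le U$.*
2. *If $\sigma$ is clean at $\theta$, then $J(s)\ge E_s[(G(X_{\tau'})-\theta/T)^+]$ for every randomized stopping time $\tau'$ of the path.*
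3. *$E_s[Z]\le2J(s)/\theta$. If $\sigma$ is not clean at $\theta$, then $E_s[Z]\le2J(s)/(T\theta)$.*

PROOF. By (2), $U(X_t)$ is a nonnegative supermartingale that dominates $G(X_t)$. This gives part 1.

For part 2, we first show that $J\ge P_0J$. At a state where $\tau$ stops, $J=U\ge P_0U\ge P_0J$. At any other state, $J=P_0J$.

Next let $\tau^+$ be the first entry into $S^+$. Since $U=P_0U$ outside $S^+$, we have $U(s)=E_s[G(X_{\tau^+})]$. If the proposal at $\tau^+$ is high, then $\tau=\tau^+$. If it is low, then $G(X_{\tau^+})\le\theta/T$, because the scale is clean. Hence $J\ge U-\theta/T$. Thus $J(X_t)$ is a supermartingale dominating $(G(X_t)-\theta/T)^+$, and optional stopping gives part 2.

For part 3, let $\tau=\tau_0<\tau_1<\cdots$ be the times of the high proposals. By optional stopping,

$$E_s[G(X_{\tau_j})]\le E_s[U(X_\tau)]=J(s).$$

By Lemma 3.1(1), the score at $\tau_j$ is at least $2^j\theta$. Its plan is admitted, so its cost is at most $G(X_{\tau_j})/(2^j\theta)$. Summing over $j$ gives the first bound.

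If the scale is not clean, apply Lemma 3.1(2). Either the score at $\tau_j$ is at least $2^jT\theta$, or every plan's ratio of reward to cost is at least $T$ times its score. In both cases, the bound improves by a factor of $T$. □

### 3.3 Proof of the Upper Bound

Fix $\nu$ and $B\ge12\ln H$, and assume that $\mathrm{LP}=\mathrm{LP}(\nu,B)$ is positive. Let $V_0$ be the reward rate when nobody is ever served. For a given $\theta$, put

$$D(\theta)=E_\nu[Z],\qquad I=E_\nu\big[Y\,\mathbf 1\{\sigma\text{ is clean at }\theta\}\big].$$

**Claim 1.** *There is a $\theta>0$ such that $D(\theta)\le B/2$ and $\theta B\le4I+4\,\mathrm{LP}/T$.*

*Proof of Claim 1.* The function $D$ tends to zero at infinity. It is continuous, by Lemma 3.1(1) and the bound $Z\le H^2$. If $D(\theta)<B/2$ for all $\theta>0$, take $\theta=4\,\mathrm{LP}/(TB)$.

Otherwise, choose $\theta$ with $D(\theta)=B/2$. Drawing a scale, idling until $\tau$ and then following the plan is a policy for one individual with cost at most $B/2$. Hence $E_\nu[Y]\le\mathrm{LP}$. Lemma 3.2(3) now gives

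$$\frac B2\le\frac2\theta\Big(I+\frac{\mathrm{LP}}T\Big).\qquad\square$$

We fix this $\theta$. The next claim compares $I$ with the optimum.

**Claim 2.** *$I\ge p\,(\mathrm{LP}-V_0)-(2pL+1/T)\,\theta B$.*

*Proof of Claim 2.* Take a Markov policy attaining $\mathrm{LP}$. The time $\tau^*$ of its first costly action is a randomized stopping time of the path under inaction. The path and $\tau^*$ are independent of $\sigma$.

Given $X_{\tau^*}=s$, the policy continues with a plan at $s$. Let $(c(s),\rho(s))$ be the cost and reward of a menu plan matching it. The rewards collected before $\tau^*$ contribute at most $V_0$. Therefore

$$E_\nu[\rho(X_{\tau^*})]\ge\mathrm{LP}-V_0,\qquad E_\nu[c(X_{\tau^*})]\le2B,\qquad E_\nu[\mathbf 1\{\tau^*<\infty\}]\le B.$$

States with $\rho(s)<L\theta c(s)$ contribute at most $2L\theta B$ to the first expectation. At every other state, Lemma 3.1(3) shows that with probability at least $p$ the scale is clean and $G(s)\ge\rho(s)$. Applying Lemma 3.2(2) to $\tau^*$ gives

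$$I\ge p\,(\mathrm{LP}-V_0-2L\theta B)-\theta B/T.\qquad\square$$

The last claim shows that the actual system collects nearly all of $I$.

**Claim 3.** *$\mathrm{ALG}\ge\delta V_0+(1-1/H)\,I-\theta B/T$.*

*Proof of Claim 3.* Let $N_t$ count the individuals whose scripts contain a costly action of a high run in period $t$. This depends on the scripts alone, and is Poisson with mean at most $D(\theta)\le B/2$. Whatever the optimizer has done, every actual request of score at least $\theta$ in period $t$ comes from one of these individuals. By the Chernoff bound,

$$\Pr(N_t\ge B)\le(\sqrt e/2)^B\le e^{-B/6}\le H^{-2}.$$

An individual with a clean scale collects at least $Y$ unless one of two events occurs.

(a) In one of the $H$ periods starting with her arrival, at least $B$ others are counted in $N_t$.

(b) One of her low proposals is granted.

By the Mecke equation, event (a) is independent of her script and has probability at most $1/H$. It causes an expected loss of at most $I/H$ per period of arrivals.

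For (b), suppose that a low proposal is granted at state $s$. Her scores increase, so $\tau$ has not yet occurred. Condition on all scales and on the history of the system up to this decision. The later part of her scripted path, and the runs attached to it, have not been revealed. The conditional mean of $Y$ is therefore

$$J(s)\le U(s)=G(s)\le\theta/T,$$

where the last step uses that her scale is clean. At most $B$ requests are granted per period, so (b) causes an expected loss of at most $\theta B/T$ per period.

Finally, type 0 individuals have $Y=0$ and contribute a further $\delta V_0$. All other rewards are nonnegative. Counting only those who arrive in periods $H+1,\dots,n-H$, the expected reward in the first $n$ periods is at least

$$(n-2H)\big(\delta V_0+(1-1/H)I\big)-n\theta B/T.\tag{3}$$

Divide by $n$ and let $n\to\infty$. □

To finish, put $\epsilon=2pL+1/T$, which tends to zero by (1). Claims 1 and 2 give

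$$(1+4\epsilon)I+pV_0\ge(p-4\epsilon/T)\,\mathrm{LP}.$$

Claims 1 and 3 give

$$\mathrm{ALG}\ge\delta V_0+(1-1/H-4/T)\,I-4\,\mathrm{LP}/T^2.$$

Since $\delta\ge p$, we conclude that

$$\frac{\mathrm{ALG}}{\mathrm{LP}}\ge\frac{1-1/H-4/T}{1+4\epsilon}\Big(p-\frac{4\epsilon}T\Big)-\frac4{T^2}=(1-o(1))\frac{\ln T}T.$$

This proves the upper bound in Theorem 3.1.

The argument does not require the population, or the lowest granted score, to settle down. Also, (3) holds for any initial population, because those individuals leave within $H$ periods. The bound therefore applies afresh after a change in $B$ or $\nu$, with no change to the rule.

### 3.4 Proof of the Lower Bound

We extend the loyalty example of [1] to several programs. Let $n$ and $M$ be integers with $M^{n-1}\le H$, and let $1<K\le M$.

Everyone enters at one state, at rate $N$. That state has costly actions $1,\dots,n$. Action $j$ begins a program of $M^{j-1}$ consecutive costly actions, counting the first, and the last of them pays $K^j$. Any other action during a program, or inaction at entry, makes the individual leave with nothing.

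At budget $B_i=NM^{i-1}$, we have $\mathrm{LP}\ge NK^i$. Fix any scoring rule, and let $q_j$ be the probability that a newcomer requests action $j$. These probabilities do not depend on $N$ or on the budget.

A program $j\le i$ earns at most $Nq_jK^j$ per period. Programs $j>i$ earn at most $K^{i+1}/M^i$ per unit of resource. Hence, at budget $B_i$,

$$\frac{\mathrm{ALG}}{\mathrm{LP}}\le\sum_{j\le i}q_jK^{j-i}+\frac KM.$$

Average the right side over $i=1,\dots,n$, using $\sum_jq_j\le1$. For some $i$ independent of $N$,

$$\frac{\mathrm{ALG}}{\mathrm{LP}}\le\frac{K}{n(K-1)}+\frac KM.\tag{4}$$

Take $K=\ln T$, $M=\lceil T\ln T\rceil$ and $n=1+\lfloor T/\ln M\rfloor$. The right side of (4) is then $(1+o(1))\ln T/T$. Letting $N\to\infty$ and applying Lemma 2.1 replaces $\mathrm{LP}$ by $\mathrm{OPT}$. This completes the proof of Theorem 3.1. □

## 4. A CONCRETE ALGORITHM

The menu plan at $s$ for the cost bound $2^i$ is found by maximizing $\sum_{u,a}r(u,a)x(u,a)$ over $x\ge0$, subject to

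$$\sum_ax(u,a)=\mathbf 1\{u=s\}+\sum_{v,a}P(u|v,a)\,x(v,a)\quad(u\in S),$$

$$x(s,0)=0,\qquad\sum_{u}\sum_{a\ne0}x(u,a)\le2^i.$$

The plan chooses $a$ at $u$ with probability proportional to $x(u,a)$. Figure 1 collects the steps.

```
Procedure Budget-Free Scoring
Once per MDP:
  1. Solve the linear program above for every s and i.
When an individual arrives:
  2. Draw her scale (Section 3.1).
  3. Select the best admitted menu plan at each state.
  4. Compute U and S+ by recursion (2).
In each period:
  5. Collect the requests (Section 3.2).
  6. Grant the B requests with the highest scores.
```

*Figure 1: Only step 6 uses the budget.*

The modeling stage solves $O(|S|\log H)$ linear programs, and each individual needs one backward pass over the MDP. Her scores depend only on $H$ and on the states she can reach. New kinds of individuals can therefore be added without rescoring the old ones.

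## 5. COMPARISON WITH OTHER METHODS

### 5.1 Tables of Scores

A *table* is a scoring rule whose requested action and score are fixed functions of the current state. The baseline in [1] is the table that uses $Q^*(s,a)-Q^*(s,0)$, where $Q^*$ is the unconstrained optimal action value.

This baseline has no guarantee, even for $H=3$. Let the action at the entry state pay nothing but keep the individual for two more periods, in each of which an action pays $1$. Let inaction at entry make her leave. Newcomers score $2$ and all others score $1$. As the arrival rate grows with $B$ fixed, newcomers take the whole budget. Thus $\mathrm{ALG}\to0$, while $\mathrm{OPT}$ stays bounded away from zero.

For a positive result about tables, we adopt the stationary viewpoint of [1]. A *steady state* of a table consists of a cutoff $\theta\ge0$ and a policy for one individual. The policy grants all scores above $\theta$ and none below. Its cost under $E_\nu$ is at most $B$, with equality if $\theta>0$.

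**THEOREM 5.1.** *There is an MDP of horizon $H$ on which every table loses a factor of at least $(1-o(1))H$ for some $\nu$ and $B$, both in the stochastic system and in steady state. Conversely, every MDP of horizon $H$ has a table all of whose steady states earn at least $\mathrm{LP}(\nu,B)/H$, for all $\nu$ and $B$.*

PROOF. Let $m=\lceil\sqrt H\rceil$, $x=H^{1/m}$ and $\eta=H^{-2}$. There are states $s_0,\dots,s_m$.

- At $s_\ell$, the action *long* begins a program of $H-m$ costly actions that pays $\rho_\ell=(x\eta)^\ell$ at its end.
- For $\ell\ge1$, the costly action *short* pays nothing and leads to $s_{\ell-1}$ with probability $\eta$.

In all other cases the individual leaves with nothing.

Suppose the table requests *long* at some $s_\ell$ with $\ell\ge1$. Let everyone enter there, at rate $B$. The table earns at most $B\rho_\ell/(H-m)$. Using *short* and then *long* shows that $\mathrm{LP}\ge B\rho_\ell/(x(1+\eta H))$. The ratio is at least $(1-o(1))H$.

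Otherwise, let everyone enter at $s_m$, with ample budget. The table earns at most $\eta^m$ per individual, while *long* earns $H\eta^m$. Lemma 2.1 transfers both bounds to $\mathrm{OPT}$.

For the converse, let $h(s)\le H$ be the longest possible stay from $s$. Let $Q^+(s)=\max_{a\ne0}Q^*(s,a)$, and for real $\theta$ define

$$\Phi_\theta(s)=\max\{Q^+(s)-\theta h(s),\ r(s,0)+P_0\Phi_\theta(s)\}.$$

By induction, $\Phi_\theta(s)$ is nonnegative and $h(s)$-Lipschitz in $\theta$. The first term minus the second therefore decreases at rate at least $1$, and has a unique zero $w(s)$. When $w(s)>0$, the table requests an action attaining $Q^+(s)$, with score $w(s)$.

Take a steady state with cutoff $\theta$. Induction gives $\Phi_\theta\ge\max_aQ^*(\cdot,a)-\theta h$. Where the policy takes the costly action $a$, we have $w(s)\ge\theta$, so

$$r(s,a)-\theta+P_a\Phi_\theta(s)\ge Q^+(s)-\theta h(s)=\Phi_\theta(s).$$

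Where it idles, $w(s)\le\theta$ and $r(s,0)+P_0\Phi_\theta(s)=\Phi_\theta(s)$. Its reward is thus at least $\nu\cdot\Phi_\theta+\theta B$.

On the other hand, stopping any feasible policy at its first costly action shows that $\mathrm{LP}\le\nu\cdot\Phi_\theta+\theta HB$. The result follows. □

### 5.2 Several Resources

Now let each costly action use one unit of one of two resources, as with the departments in the experiments of [1]. Each resource has its own budget. The definitions and Lemma 2.1 carry over unchanged.

**THEOREM 5.2.** *With two resources, the price of decoupling is infinite, even for $H=2$.*

PROOF. Modify the instance of Section 3.4, with $K=2$ and $M=2n$. Action $j$ uses one unit of the first resource. With probability $M^{j-n}$, it leads to a state where one unit of the second resource earns $K^jM^{n-j}$. Otherwise the individual leaves.

Take budgets $N$ and $NM^{i-n}$, with $N$ a multiple of $M^n$. Then $\mathrm{LP}\ge NK^i$. An action $j\le i$ yields at most $Nq_jK^j$ per period. The second budget limits the total yield of the actions $j>i$ to $NK^{i+1}/M$. So (4) holds for some $i$, and its right side is $3/n$. Here $n$ is arbitrary. □

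### 5.3 Constrained Reinforcement Learning

Allow any number of resources, with cost vectors $C(s,a)\ge0$, $C(s,0)=0$, and a positive budget vector $B$. Define $\mathrm{LP}$ with one constraint per resource.

For a Markov policy $\pi$, let $Q^\pi$ and $V^\pi$ be its value functions, and let $C_\pi(s)$ be its expected cost at $s$. Let $\mu^\pi(s)$ be the stationary expected number of individuals in state $s$.

We call $\pi$ a *fixed point of constrained reinforcement learning* if there are prices $\lambda\ge0$ such that:

1. at every state, $\pi$ uses only actions that maximize $Q^\pi(s,a)-\lambda\cdot C(s,a)$;
2. $\sum_s\mu^\pi(s)C_\pi(s)\le B$, with equality for each resource of positive price.

These are the optimality conditions of the allocation program in [1], applied to the values and the population that $\pi$ itself generates. At unvisited states, where that program is indifferent, the same prices are used. We make no claim that the iteration of [1] reaches such a point.

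**THEOREM 5.3.** *A fixed point exists, and every fixed point satisfies $\nu\cdot V^\pi\ge\mathrm{LP}(\nu,B)/H$. The factor $H$ cannot be improved, even for one resource and the best fixed point.*

PROOF. For existence, apply Kakutani's theorem to pairs $(\pi,\lambda)$, with every price in $[0,\bar\lambda]$. Map such a pair to the policies that use only maximizers of $Q^\pi-\lambda\cdot C$, together with the prices $\lambda'$ that maximize $\lambda'\cdot(\sum_s\mu^\pi(s)C_\pi(s)-B)$. This correspondence has a closed graph and nonempty convex values.

For large $\bar\lambda$, a resource priced at $\bar\lambda$ is never used, which forces its price to be zero. So no price equals $\bar\lambda$ at a Kakutani fixed point, and condition 2 follows.

The bound is a price-of-anarchy argument. Courcoubetis and Dimakis [4] prove a related factor of 2 in a model where players pay by waiting. Put

$$u(s)=\max_a\{Q^\pi(s,a)-\lambda\cdot C(s,a)\}=V^\pi(s)-\lambda\cdot C_\pi(s).$$

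Inaction is free, so $0\le u\le V^\pi$. By backward induction, any policy's expected reward from $s$, net of resource charges at prices $\lambda$, is at most $u(s)$.

Let $\mu_t$ be the part of $\mu^\pi$ consisting of individuals in their $t$-th period, so that $\mu_1=\nu$. Condition 2 gives

$$\mathrm{LP}\le\nu\cdot u+\lambda\cdot B=\nu\cdot u+\sum_{t=1}^H\mu_t\cdot(V^\pi-u)\le\sum_{t=1}^H\mu_t\cdot V^\pi\le H\,\nu\cdot V^\pi.$$

For tightness, take one resource and two kinds of individuals. The first arrives at rate $B/H$ and pays $1$ after $H$ consecutive costly actions. The second arrives at rate $B$ and pays $1-\epsilon$ for a single action.

If $\lambda<1$, backward induction shows that the first kind is always served, which uses the whole budget. If $\lambda\ge1$, the second kind is never served. Every fixed point thus earns at most $B/H$, whereas $\mathrm{LP}\ge(1-\epsilon)B$. □

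## 6. CONCLUDING REMARKS

In the worst case, the answer to the question of [1] depends on the number of resources. With two or more, no separation of modeling from optimization has a guarantee, while the fixed points of constrained reinforcement learning do. With one, a suitable scoring rule loses only about $\ln H/\ln\ln H$, which is exponentially less than those fixed points can lose.

We have assumed a known MDP and a steady stream of arrivals. The $o(1)$ term in Theorem 3.1 decays slowly, so the rule is not tuned for short horizons. The lower bound uses several costly actions, and we do not know whether it persists with only one. The price of decoupling for budgets below $12\ln H$ is also open.

## 7. REFERENCES

[1] N. Abe, P. Melville, C. K. Reddy, C. Pendus, and D. L. Jensen. Integrating data modeling and dynamic optimization using constrained reinforcement learning. Manuscript, IBM T. J. Watson Research Center.

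[2] E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

[3] B. Awerbuch, Y. Bartal, A. Fiat, and A. Rosén. Competitive non-preemptive call control. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 1994.

[4] C. Courcoubetis and A. Dimakis. Closed non-atomic resource allocation games. arXiv:2007.08318, 2020.

[5] Y. Emek, M. M. Halldórsson, Y. Mansour, B. Patt-Shamir, J. Radhakrishnan, and D. Rawitz. Online set packing. *SIAM Journal on Computing*, 41, 2012.

[6] A. Ghosh, D. Nagaraj, M. Jain, and M. Tambe. Indexability is not enough for Whittle: Improved, near-optimal algorithms for restless bandits. arXiv:2211.00112, 2022.

[7] A. Goel, S. Khanna, and B. Null. The ratio index for budgeted learning, with applications. arXiv:0810.0558, 2008.

[8] S. Guha, K. Munagala, and P. Shi. Approximation algorithms for restless bandit problems. *Journal of the ACM*, 58, 2010.

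[9] Y. Hong, Q. Xie, Y. Chen, and W. Wang. Unichain and aperiodicity are sufficient for asymptotic optimality of average-reward restless bandits. Preprint, 2024.

[10] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[11] J. L. Snell. Applications of martingale system theorems. *Transactions of the American Mathematical Society*, 73, 1952.

[12] I. M. Verloop. Asymptotically optimal priority policies for indexable and nonindexable restless bandits. *Annals of Applied Probability*, 26, 2016.

[13] R. R. Weber and G. Weiss. On an index policy for restless bandits. *Journal of Applied Probability*, 27, 1990.

[14] P. Whittle. Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability*, 25A, 1988.
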